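# Tight Bounds for Overlay Routing of Unicast and Multicast Traffic over Fixed Link Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much is lost when an overlay balances traffic on top of shortest-path routing whose link weights are fixed before the traffic is known. The network is undirected, with $n$ hosts and any number of routers. Routers may split traffic in fixed proportions among equal-cost next hops. Every host can act as an overlay node, and a packet visits at most $h$ intermediate overlay nodes on its way to a receiver. The cost is the $\ell_p$ norm of the link utilizations, $1<p\le\infty$.**

**For every fixed $h$ and the best choice of weights, the worst-case ratio to optimal routing is $\Theta(n^{(2-2/p)/(h+1)})$ for unicast traffic. It is $\Theta(n^{(2-1/p)/(h+1)})$ when multicast sessions are present and only overlay nodes copy packets. For growing $h$, the upper bounds lose a factor $O(\log n)$ and the lower bounds a factor $O(h+1)$. The upper bounds are existential and use no traffic measurements. The lower bounds hold even if the overlay knows all the traffic.**

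## I. Introduction

An overlay lets an operator move traffic without reconfiguring routers. Güven, La, Shayman and Bhattacharjee [1] use this idea to balance unicast and multicast sessions together. They keep the IP routing fixed, allow one overlay node per path, and adjust rates from measurements. They also compare three network models to learn which router capabilities matter.

The target of their algorithm is the best assignment that the architecture permits. This leaves open how far that assignment is from the optimum of the network, and whether the difference is better reduced by stronger routers or by longer overlay routes.

For known unicast traffic, suitable weights and splitting ratios make shortest-path routing optimal [2]. Weights and waypoints have also been studied jointly for given demands [3], [4]. For unknown traffic, oblivious routing attains ratio $O(\log n)$ on $n$-node networks [5], [6], even with a single electrical routing [7]. These schemes choose their paths freely. Without waypoints, destination-based oblivious routing can lose a factor $\Omega(n)$ [8].

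Hop limits have been studied in other models. Virtual path layouts on chains and trees exhibit exponents of the form $2/(h+1)$ [9], [10]. They count reserved capacity rather than actual traffic, so they give no lower bound for our problem. For linear costs, depth-limited Steiner trees have exponent $1/(h+1)$ [11]. Low-step flow emulators [12] exchange hops for congestion in general graphs, but do not give an exact exponent or tie the hops to one set of weights.

In this paper we find the exact exponent for every hop limit and every $p>1$, for both kinds of traffic. To our knowledge it was not known even for one overlay node. In that case the worst-case loss in maximum utilization is $\Theta(n)$, and adding multicast routers does not change its order. For fixed $p>1$, a polylogarithmic loss requires $\Theta(\log n/\log\log n)$ overlay nodes per route, and that many suffice.

The upper bound has two parts. For arbitrary weights, we build short overlay routes and charge each hop to links that any competing routing must use. We count these charges both in total and per session, and the second count separates unicast from multicast. A fixed point then turns the average guarantee into a guarantee for all traffic. Choosing link parameters by a fixed point follows [7]. The routes use landmark hierarchies in the spirit of [13], the density nets of [14], and the random hierarchy of [15] in the terminal form of [16].

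Sections II and III give the set-up and the network models. Section IV defines the performance measure and the routing policies. Section V states the results, Section VI treats implementation, and Section VII concludes. The main proofs are in the appendices.

## II. Background & Set-up

### A. Network and traffic

The network is a connected undirected graph with $L$ links. Link $l$ has capacity $c^l>0$, and its load $x^l$ counts both directions. Among the nodes are $n\ge2$ *hosts*, each of which can send, receive, relay and copy packets.

A session consists of a source host $s$, a set $D^s$ of other hosts, and a rate $r^s>0$. It is unicast if $|D^s|=1$. As in [1], we index sessions by their sources, although a host may originate any number of them.

### B. Default routing

A *configuration* assigns a weight $w_l>0$ to every link. For each node and destination, it also specifies proportions in which traffic is split among the next hops on shortest paths. It may depend on the network and the cost function, but not on the traffic.

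A *tunnel* $g$ is an ordered pair of distinct hosts. The configuration carries its traffic along a unit flow $F_g$ supported on shortest paths. We write $d(\cdot,\cdot)$ for distance under $w$, and $d_g$ for the distance between the ends of $g$.

## III. Network Models

### A. Network Model-I

Fix $h\ge0$ and put $H=h+1$. An *overlay tree* for session $s$ is a tree of tunnels rooted at $s$ with depth at most $H$. The session assigns rates to overlay trees so that each receiver belongs to trees of total rate at least $r^s$. A tree need not contain all receivers, which models the source coding used in [1].

If tunnel $g$ carries total rate $T_g$, then $x^l=\sum_gT_gF_g(l)$. We call this model NM-I. For $h=1$ it includes all assignments of the model of that name in [1], when the core overlay nodes are counted as hosts.

### B. Network Models-II and III

In [1], NM-II adds IP multicast and NM-III adds a separate rate on each multicast branch. In both, a unicast session still uses default paths between overlay nodes. More generally, we call a model *upgraded* if it retains the options of NM-I and adds further ways of carrying sessions with two or more receivers.

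## IV. Optimization Framework and the Proposed Policies

### A. Performance measure

For $1<p\le\infty$, with $1/\infty=0$, the network cost is
$$C(x)=\big\|(x^l/c^l)_l\big\|_p .$$
The case $p=\infty$ is the maximum utilization. For $p=2$, the square of $C$ is the cost simulated in [1].

Let $\mathrm{OPT}$ be the minimum of $C(\sum_sx_s)$ over link vectors $x_s$ such that, used as capacities, $x_s$ supports a flow of value $r^s$ from $s$ to each $t\in D^s$ separately. This is at most the cost of routing on arbitrary trees, even with network coding inside each session. Our lower bounds compare against tree routing, so the results hold for either benchmark.

Define
$$\Gamma_{\rm m}=\sup_{\substack{\text{networks with}\\ \text{at most }n\text{ hosts}}}\ \inf_{\text{configurations}}\ \sup_{\text{traffic}}\ \frac{\text{least cost under NM-I}}{\mathrm{OPT}} .$$
Define $\Gamma_{\rm u}$ in the same way for unicast traffic only. To treat both cases together, set
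$$\alpha=1-\frac1p,\qquad \beta=\begin{cases}\alpha&\text{for unicast traffic,}\\ 1&\text{for general traffic,}\end{cases}\qquad R=n^{(\alpha+\beta)/H}.$$

### B. Oblivious policies

A *route table* $\tau$ assigns to each ordered pair of distinct hosts a route $\tau(s,t)$ of at most $H$ tunnels. An *oblivious policy* is a distribution $\mu$ on tables. Session $s$ sends the fraction $\mu(\tau)$ of its packets on a breadth-first tree of $\bigcup_{t\in D^s}\tau(s,t)$. It needs no coding and no information about other sessions. Tunnel $g$ then carries at most
$$T_g(\mu)=\sum_sr^s\,\mu\{\tau:\ g\in\tau(s,t)\text{ for some }t\in D^s\},$$
which is linear in $\mu$.

Our routes ascend one hierarchy of hosts from the source and descend another to the receiver. The hierarchies have heights $h_1,h_2$, branching parameters $q_1,q_2$, and at most $N_1,N_2$ hosts at the top, where
$$h_1=\Big\lfloor\frac{H\alpha}{\alpha+\beta}\Big\rfloor,\quad h_2=h-h_1,\quad q_1=R^{1/\alpha},\quad q_2=R^{1/\beta},\quad N_i=\frac n{q_i^{h_i}}. \tag{1}$$
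Here $h_2\ge0$ because $\alpha\le\beta$. If $\theta$ is the fractional part of $H\alpha/(\alpha+\beta)$, then $N_1^\alpha=R^\theta$ and $N_2^\beta=R^{1-\theta}$. Hence
$$1\le N_i\le q_i,\qquad q_1^\alpha=q_2^\beta=N_1^\alpha N_2^\beta=R. \tag{2}$$

## V. Performance of Overlay Routing

### A. Upper bound

*Theorem 1:* For each $h\ge0$ there is a constant $C_h$ with the following property. Fix an undirected network with $n$ hosts, a value $1<p\le\infty$, and either unicast or general traffic. There are a configuration and an oblivious policy under NM-I whose cost, for all traffic of that kind, is at most
$$12\,\Lambda R\cdot\mathrm{OPT},\qquad \Lambda=\min\{C_h,\ 32(1+\ln n)\}.$$

*Proof:* See Appendix I. ∎

The bound does not depend on the number of routers, the capacities or the number of sessions.

### B. Lower bound

*Theorem 2:* For all $n\ge2$, $h\ge0$ and $1<p\le\infty$, each of $\Gamma_{\rm u}$ and $\Gamma_{\rm m}$ is at least $R/(36H)$, with the corresponding value of $R$. This remains true if every node is a host, weights may depend on direction, and ties between shortest paths are resolved after the traffic is known.

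*Proof:* See Appendix II. ∎

For fixed $h$, the two theorems give
$$\boxed{\ \Gamma_{\rm u}=\Theta\big(n^{(2-2/p)/(h+1)}\big),\qquad \Gamma_{\rm m}=\Theta\big(n^{(2-1/p)/(h+1)}\big).\ }$$

*Corollary 1:* Fix $p>1$ and $\gamma>1$. The least $h$ for which $\Gamma_{\rm u}\le(\log n)^\gamma$ is $\Theta(\log n/\log\log n)$. The same holds for $\Gamma_{\rm m}$.

*Proof:* Sufficiency follows from the bound $O(n^{2/H}\log n)$. For necessity, Theorem 2 requires $n^{2\alpha/H}\le36H(\log n)^\gamma$. Either $H>\log n$, or taking logarithms gives the claim. ∎

For $h\ge\log n$ the ratio in Theorem 1 is $O(\log n)$. For unicast traffic and $p=\infty$, this endpoint is close to a direct combination of [2] and [5].

### C. Comparison of the network models

The worst-case ratio of an upgraded model lies between $\Gamma_{\rm u}$ and $\Gamma_{\rm m}$. For fixed $h$, an upgrade therefore improves the guarantee by at most a factor $O(n^{1/(pH)})$, which is a constant when $p=\infty$. The unicast lower bound also applies to NM-II and NM-III as defined in [1], whenever default paths are shortest paths.

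**TABLE I. Order of the worst-case cost ratio**

| Cost and traffic | $h=0$ | $h=1$ | $h=2$ | $h=3$ |
|---|---|---|---|---|
| Maximum utilization, NM-I or upgraded | $n^2$ | $n$ | $n^{2/3}$ | $n^{1/2}$ |
| $\sum_l(x^l/c^l)^2$, unicast | $n^2$ | $n$ | $n^{2/3}$ | $n^{1/2}$ |
| $\sum_l(x^l/c^l)^2$, general, NM-I | $n^3$ | $n^{3/2}$ | $n$ | $n^{3/4}$ |

For the quadratic cost, a second overlay node under NM-I achieves an order that no upgrade can beat with one overlay node. This comparison concerns worst-case traffic that may contain unicast sessions. It is consistent with the large gains from IP multicast that [1] observes on a particular multicast workload.

## VI. Implementation Issues

### A. Single default paths

Theorem 1 uses fixed, possibly unequal, splitting among equal-cost next hops. The model of [1] has a single default path for each pair. For maximum utilization, splitting can be removed at a price. Let $\kappa$ be the largest total capacity incident to a host, divided by the smallest link capacity.

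*Corollary 2:* For $p=\infty$, Theorem 1 holds with one next hop per node and destination if its bound is multiplied by $\kappa(2+\ln L)$.

The proof is at the end of Appendix I. With equal capacities and bounded degrees, $\kappa$ is a constant.

### B. Choosing the configuration

The configuration and policy are chosen once for a given network, cost and kind of traffic. We prove that they exist, and make no claim about the time needed to compute them.

## VII. Conclusion

We determined the worst-case loss of overlay routing over fixed link weights in undirected networks, up to constants for each fixed hop limit. For maximum utilization, its exponent is set by the hop limit and is unaffected by multicast upgrades. For finite $p$, the exact exponent with IP multicast remains open. It lies between the two exponents found here.

## Appendix I: Proof of Theorem 1

For accounting purposes, we allow several labelled *copies* of a tunnel. Each copy belongs to one table and to one of three classes, and each route specifies which copies it uses. A session uses a copy if the copy lies on the route to one of its receivers.

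Put $(P_1,P_2,P_3)=(q_1,q_2,N_1N_2)$. Put $(Q_1,Q_2,Q_3)=(1,1,1)$ for unicast traffic and $(1,q_2,N_2)$ for general traffic. By (2),
$$P_k^\alpha Q_k^{1/p}=R,\qquad k=1,2,3. \tag{3}$$

*Lemma 1:* For any positive weights $w$, there are a finite family of tables with labelled copies, a distribution $\mu$ on it, and numbers $\nu_{gl}\ge0$ satisfying the following.

- **C1.** If copy $g$ lies on $\tau(s,t)$, then $\sum_{l\in\pi}\nu_{gl}w_l\ge\mu(\tau)d_g$ for every $s$–$t$ path $\pi$ in the network.
- **C2.** For each link $l$, the sum of $\nu_{gl}$ over the copies of class $k$ is at most $\Lambda P_k$.
- **C3.** The same sum, restricted to the copies used by any one session of the chosen kind, is at most $\Lambda Q_k$.

*Proof:* See Appendix III. ∎

Let $\mathcal Y$ be the set of probability vectors $y$ on the links with $y_l\ge1/(2L)$ for all $l$. Associate with $y$ the weights $w_l=y_l^\alpha/c^l$.

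Let $\mu$ be a policy, and let $Y$ be a probability vector on tunnels with all entries at least $1/(2n^2)$. Call $(\mu,Y)$ *good for $y$* if, for all traffic of the chosen kind,
$$\big\|\big(d_gT_g(\mu)Y_g^{-\alpha}\big)_g\big\|_p\le6\Lambda R\cdot\mathrm{OPT}. \tag{4}$$

**Step 1: good pairs exist.** Apply Lemma 1 and discard copies that lie on no route. For a copy $g$ of class $k$, set
$$Y^\circ_g=\frac1{3\Lambda P_k}\sum_l\nu_{gl}y_l .$$
These numbers are positive by C1 and sum to at most one by C2.

Fix the traffic and vectors $x_s$ attaining $\mathrm{OPT}$, and let $x_*=\sum_sx_s$. For a copy $g$ of table $\tau$, let $x_g$ be the sum of $x_s$ over the sessions using $g$. Let $T_g$ be $\mu(\tau)$ times their total rate.

Each such $x_s$ supports a flow of value $r^s$ to a receiver whose route contains $g$. Decompose that flow into paths. Then C1 and Hölder's inequality give, for $p<\infty$,
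$$d_gT_g\le\sum_l\nu_{gl}y_l^\alpha\frac{x_g^l}{c^l}\le(3\Lambda P_kY_g^\circ)^\alpha\Big(\sum_l\nu_{gl}(x_g^l/c^l)^p\Big)^{1/p}. \tag{5}$$
We have $x_g^l\le x_*^l$, and C3 gives $\sum_{g\in\text{class }k}\nu_{gl}x_g^l\le\Lambda Q_kx_*^l$. Therefore, by (3),
$$\sum_g\frac{(d_gT_g)^p}{(Y_g^\circ)^{p-1}}\le\sum_{k=1}^3(3\Lambda P_k)^{p-1}\Lambda Q_k\,\mathrm{OPT}^p=(3\Lambda R\cdot\mathrm{OPT})^p .$$
For $p=\infty$, the first inequality of (5) directly gives $d_gT_g/Y_g^\circ\le3\Lambda R\cdot\mathrm{OPT}$.

Merge the copies of each tunnel by adding their values of $T$ and of $Y^\circ$. The merged traffic is at least $T_g(\mu)$. The bound survives because $t^p/Y^{p-1}$ is convex and homogeneous, hence subadditive. For $p=\infty$ we simply add linear inequalities.

Finally, halve $Y^\circ$ and spread the remaining probability uniformly over all tunnels. This costs at most a factor two and gives (4). Neither $\mu$ nor $Y$ depends on the traffic.

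**Step 2: a fixed point.** Let $\Phi(y)$ consist of all vectors
$$y'_l=\frac1{2L}+\frac12\sum_g\frac{Y_g}{d_g}\,w_lF_g(l),$$
where $(\mu,Y)$ is good for $y$ and each $F_g$ is the flow of a distribution on shortest paths. Since $\sum_lw_lF_g(l)=d_g$, this is a nonempty subset of $\mathcal Y$.

The good pairs form a convex set, because $T_g(\mu)$ is linear and $t^p/Y^{p-1}$ is convex. For $p=\infty$, (4) is a family of linear inequalities. Moreover, $Y_gF_g$ ranges over all shortest-path flows of value $Y_g$. Thus $\Phi(y)$ is convex.

The graph of $\Phi$ is closed. Indeed, policies, vectors $Y$ and distributions on simple paths range over compact sets. Each inequality (4) is continuous in $(y,\mu,Y)$. A path that is shortest along a convergent sequence of weights is shortest in the limit.

Kakutani's theorem says that a correspondence from a nonempty compact convex subset of $\mathbb R^L$ to itself, with closed graph and nonempty convex values, has a fixed point. At a point $y\in\Phi(y)$, the numbers $M_{gl}=Y_gw_lF_g(l)/d_g$ satisfy
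$$\sum_lM_{gl}=Y_g,\qquad\sum_gM_{gl}\le2y_l. \tag{6}$$

**Step 3: forwarding tables.** Give tunnel $g$ the *reference rate* $Y_g/d_g$. For each destination, add the reference flows of all tunnels ending there. The sum is acyclic, since distance to the destination decreases along it.

Let each node split traffic in proportion to its outgoing flow in this sum. If that flow is zero, choose any shortest-path next hop. By induction in topological order, these proportions reproduce the summed reference flow. Hence (6) remains true when each $F_g$ is replaced by the flow of this configuration.

**Step 4: the cost.** For arbitrary traffic, put $\varphi_g=d_gT_g(\mu)/Y_g$. The loads produced by the policy satisfy
$$x^l/c^l\le y_l^{-\alpha}\sum_gM_{gl}\varphi_g .$$
For $p<\infty$, Hölder's inequality, (6) and (4) yield
$$\sum_l(x^l/c^l)^p\le2^{p-1}\sum_{l,g}M_{gl}\varphi_g^p=2^{p-1}\sum_gY_g\varphi_g^p\le(12\Lambda R\cdot\mathrm{OPT})^p .$$
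For $p=\infty$, we get $x^l/c^l\le2\max_g\varphi_g\le12\Lambda R\cdot\mathrm{OPT}$. ∎

*Proof of Corollary 2:* For $p=\infty$, (6) says that the reference load of link $l$ is at most $2c^l$. The total reference rate into any one host is therefore at most $2\kappa c^l$, for every $l$.

Independently for each node and destination, draw one next hop according to the splitting proportions. The new reference load $X^l$ has mean at most $2c^l$. It is a sum, over destinations, of independent terms in $[0,2\kappa c^l]$. Using $e^z\le1+(e-1)z$ on $[0,1]$ and $\kappa\ge1$, we obtain $\mathbf E\exp(X^l/(2\kappa c^l))\le e^{e-1}$. Hence
$$\Pr\big(X^l>2\kappa(2+\ln L)c^l\big)\le e^{e-3}/L<1/L .$$
Some outcome avoids all $L$ events. By (4), actual tunnel rates never exceed $6\Lambda R\cdot\mathrm{OPT}$ times the reference rates, which proves the claim. ∎

## Appendix II: Proof of Theorem 2

If $n\le3H$, then $R\le(3H)^{2/H}\le9$, and the claim holds because every ratio is at least one. Otherwise, compute the parameters (1) with $n'=n/(3H)$ in place of $n$. The resulting value $R'$ is at least $R/9$.

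**The network.** For stages $k=1,\dots,H$, let
$$(A_k,B_k)=\begin{cases}(\lfloor q_1\rfloor,\ 1)&k\le h_1,\\ (\lfloor N_1\rfloor,\ \lfloor N_2\rfloor)&k=h_1+1,\\ (1,\ \lfloor q_2\rfloor)&k>h_1+1.\end{cases}$$
By (2), $A_k^\alpha B_k^\beta\ge R'/4$.

A *block* of stage $k$ has $A_k$ entries and $B_k$ exits. Its entries are joined in a path by *wide* links, whose common capacity we let tend to infinity. The rest depends on the kind of traffic. Both variants extend the path-and-spokes example of [8].

- *Unicast.* The exits are also joined in a wide path. Every entry is joined to every exit by a *narrow* link of capacity $(A_kB_k)^{-\alpha}$.
- *General.* There is one extra node, the hub, joined to every exit by a wide link. Every entry is joined to the hub by a narrow link of capacity $J_k^{1/p}A_k^{-\alpha}$, where $J_k=\prod_{j<k}B_j$.

Begin with one central block of stage $h_1+1$. Working backward, identify every entry with the single exit of a new block of the preceding stage. Working forward, identify every exit with the single entry of a new block of the next stage. The blocks form a tree. Each stage has at most $3n'$ nodes, so there are at most $n$ nodes in total. All of them are hosts.

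**The session.** Fix any positive weights. In each block, choose a narrow link of least weight in the direction away from the entries, and call it *critical*. Any path from its entry to its other end must cross a narrow link of the block in that direction. The critical link is therefore the unique shortest such path.

From the central block, move backward through the entries of critical links until reaching such an entry in stage 1. This entry is the source $s$. In the unicast case, move forward through the exits of critical links to obtain one receiver in stage $H$. In the general case, take all exits of stage $H$ as receivers. The session has rate one.

Call a block *active* if it lies between $s$ and a receiver. Stage $k$ has one active block in the unicast case and $J_k$ in the general case.

Route on trees that cross each active block by a uniformly chosen narrow link. By the choice of capacities, the utilizations of the narrow links of each stage have $\ell_p$ norm one. Wide links carry load at most one. Thus
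$$\mathrm{OPT}\le H^{1/p}+o(1) \tag{7}$$
as their capacity grows, uniformly in the weights.

**Every overlay route skips a block.** Fix a receiver $t$. Let $s=v_0,v_1,\dots,v_H=t$ be the nodes at which an $s$–$t$ path enters and leaves its successive blocks. Deleting the links of the $k$-th block leaves one component for each node of that block. Let $I_k$ be the union of the components containing neither $v_{k-1}$ nor $v_k$.

The sets $I_1,\dots,I_H$ are disjoint and contain neither $s$ nor $t$. A route has at most $H-1$ intermediate overlay nodes, so it has none in some $I_k$. It must then use a tunnel from the component of $v_{k-1}$ to the component of $v_k$. We say that this tunnel *skips* the block toward the exit $v_k$. All its traffic crosses the critical link, because subpaths of shortest paths are shortest.

**The cost.** In the unicast case, the loads of the $H$ active critical links therefore sum to at least one. Their utilizations sum to at least $R'/4$.

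In the general case, stage $k$ has $J_kB_k$ exits of active blocks. Let $\psi_k$ be the average, over these exits, of the tunnel traffic that skips the block toward that exit. Each receiver obtains rate at least one, so averaging over receivers gives $\sum_k\psi_k\ge1$.

Tunnels that skip a block toward different exits are distinct, and their loads add. The $J_k$ active critical links of stage $k$ thus have average load at least $B_k\psi_k$. Their utilizations have $\ell_p$ norm at least
$$\frac{J_k^{1/p}B_k\psi_k}{J_k^{1/p}A_k^{-\alpha}}\ge\frac{R'\psi_k}4 .$$

In both cases the norms of the $H$ stages sum to at least $R'/4$, so the cost is at least $H^{-\alpha}R'/4$. Dividing by (7) and letting the wide capacity grow gives the ratio $R'/(4H)\ge R/(36H)$. ∎

## Appendix III: Proof of Lemma 1

We give one construction for each of the two terms in $\Lambda$. In both, class 1 contains the ascending tunnels, class 2 the descending tunnels, and class 3 the direct tunnels between the tops of the hierarchies. A step from a host to itself is omitted. Write $m_i=q_1^i$ for $0\le i\le h_1$. Primes denote the corresponding objects built with $q_2$ and $h_2$.

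### A. The bound $32(1+\ln n)$

**The hierarchy.** We recall the construction of [15], [16]. Draw a uniform ordering of the hosts and, independently, a uniform $\eta\in[1,2)$. At level $k$, each node chooses the first host within distance $\eta2^k$, or none if there is no such host. A level-$k$ *cluster* is a class of nodes whose choices agree at all levels $\ge k$.

Use a fixed finite range of levels, large enough that the top cluster is the whole network and each bottom cluster has at most one host. For a non-root cluster $W$ of level $k$, put $\Delta(W)=2^{k+3}$. This bounds the distance between any two hosts of its parent $W^+$. Let $\partial W$ be the set of links with exactly one end in $W$. Then
$$\mathbf E\sum_{W:\,l\in\partial W}\Delta(W)\le32(1+\ln n)\,w_l. \tag{8}$$

To see this, let $k$ be the highest level at which the ends of $l$ disagree. The sum is at most $2^{k+5}$. Rank the hosts by distance to the nearer end of $l$. A disagreement at level $k$ requires that the first host within $\eta2^k$ of either end be within that distance of exactly one end. For the host of rank $j$, this confines $\eta2^k$ to an interval $I$ of length at most $w_l$, and then has conditional probability at most $1/j$. Since $\sum_k2^k\Pr(\eta2^k\in I)\le|I|$, summing over $j$ gives (8).

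**The routes.** Let $|W|$ count the hosts in $W$. If $|W|>0$, define its *leader* by repeatedly descending to a child with the most hosts, using a fixed rule for ties. Let $u_i(s)$ be the leader of the lowest cluster that contains $s$ and has at least $m_i$ hosts.

Each $u_i(s)$ also leads a cluster with at least $m_i$ hosts whose children all have fewer. Such clusters are disjoint. Hence, if $|W|\ge m_i$,
$$\big|\{u_i(s):s\in W\}\big|\le|W|/m_i. \tag{9}$$
Let $i(W)$ be the largest $i\le h_1$ with $m_i\le|W|$, and define $i'(W)$ likewise.

For hosts $s\ne t$, let $Z$ be their lowest common cluster, with children $S\ni s$ and $S'\ni t$. Put $i=i(S)$ and $j=i'(S')$. The route is
$$s=u_0(s),\ \dots,\ u_i(s),\ \operatorname{leader}(Z),\ u'_j(t),\ \dots,\ u'_0(t)=t,$$
except that the leader of $Z$ is omitted when $(i,j)=(h_1,h_2)$. In that case there are at most $h+1$ tunnels. Otherwise there are at most $i+j+2\le h+1$.

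**The charges.** Every ascending tunnel has the form
$$\big(u_{i(W)}(s),\ \operatorname{leader}(W^+)\big),\qquad s\in W,\ t\notin W .$$
For the tunnel into the leader of $Z$, take $W=S$. For a nontrivial step from $u_k(s)$ to $u_{k+1}(s)$, take the child containing $s$ of the cluster that defines $u_{k+1}(s)$. This child has at least $m_k$ and fewer than $m_{k+1}$ hosts.

Label the tunnel by $W$. By (9) and (2), a label carries at most $q_1$ ascending copies, and a given source uses at most one of them. Symmetrically, a label carries at most $q_2$ descending copies, and a given receiver uses at most one.

Label a direct tunnel by $S$. By (9) at the root, a label carries at most $N_1N_2$ direct copies. A source uses at most $N_2$ of them, and a source–receiver pair at most one. So each label carries at most $P_k$ copies of class $k$, of which a session uses at most $Q_k$.

Each of the finitely many hierarchies gives a table $\tau$, with probability $\mu(\tau)$. For a copy $g$ labelled $W$, set $\nu_{gl}=\mu(\tau)\Delta(W)/w_l$ if $l\in\partial W$, and $\nu_{gl}=0$ otherwise. Condition C1 holds because $W$ separates $s$ from $t$ and $d_g\le\Delta(W)$. Conditions C2 and C3 follow from the counts and (8).

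### B. The bound $C_h$

Here there is a single table, and implied constants depend only on $h$. View link $l$ as an interval of length $w_l$. We assign each copy $g$ a region $U_g$ of the resulting space, with two properties.

1. If $g$ is on the route from $s$ to $t$, then every $s$–$t$ path has length $\Omega(d_g)$ inside $U_g$.
2. Every point lies in the regions of $O(P_k)$ copies of class $k$, of which any one session uses $O(Q_k)$.

These imply C1–C3: take $\nu_{gl}$ to be a large constant times the fraction of link $l$ lying in $U_g$. Only copies that occur on some route are counted.

**Landmarks.** Let $N(z,r)$ be the number of hosts within distance $r$ of the point $z$. Let $\rho_i(z)$ be the least $r$ with $N(z,r)\ge m_i$. This function is 1-Lipschitz in $z$ and nondecreasing in $i$.

For each $i$, scan the hosts in increasing order of $\rho_i$. Keep $u$ as a *level-$i$ landmark* if its *ball*, the set of hosts within $\rho_i(u)$, is disjoint from the balls already kept. Every host $v$ then has a level-$i$ landmark $\pi_i(v)$ within distance $2\rho_i(v)$. At level 0 every host is kept.

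Put $u_0(s)=s$ and $u_i(s)=\pi_i(u_{i-1}(s))$. Then $d(s,u_i)\le3d(s,u_{i-1})+2\rho_i(s)$, so $d(s,u_i)\le(3^i-1)\rho_i(s)$ by induction. With $G=200\cdot3^h$, we obtain
$$d(s,u_i(s))+\rho_i(u_i(s))\le G\rho_i(s)/100. \tag{10}$$

For each integer power $\lambda$ of $G$, also scan the hosts in decreasing order of $N(\cdot,2\lambda)$. Keep a host if the set of hosts within $2\lambda$ of it is disjoint from the sets already kept. Every host $s$ then has a kept host $v_\lambda(s)$ with
$$d(s,v_\lambda(s))\le4\lambda,\qquad N(v_\lambda(s),2\lambda)\ge N(s,2\lambda). \tag{11}$$

**The routes.** Fix $s\ne t$. Let $\lambda\ge d(s,t)$ be the least integer power of $G$ such that $(\lambda/G,G\lambda]$ contains none of the $h$ numbers
$$\rho_1(s),\dots,\rho_{h_1}(s),\ \rho'_1(t),\dots,\rho'_{h_2}(t).$$
Each number excludes two powers, so $\lambda\le G^{2h+1}d(s,t)$.

Let $i\le h_1$ be the largest index with $\rho_i(s)\le\lambda/G$, and put $u=u_i(s)$. Then
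$$d(s,u)+\rho_i(u)\le\lambda/100,\qquad N(s,G\lambda)\le q_1m_i. \tag{12}$$
The first inequality follows from (10). The second holds because either $\rho_{i+1}(s)>G\lambda$, or $i=h_1$ and $n\le q_1m_i$. Define $j$ and $u'=u'_j(t)$ symmetrically.

The route ascends through those $u_k(s)$, $k<i$, for which $\rho_{k+1}(s)>G\rho_k(s)$, and then to $u$. It starts at $s$, since $\rho_0(s)=0<\rho_1(s)$ when $i>0$. It goes from $u$ to $u'$ directly if $(i,j)=(h_1,h_2)$, and through $v_\lambda(s)$ otherwise. It then descends symmetrically to $t$. As before, it has at most $H$ tunnels.

**Tunnels within a hierarchy.** Consider consecutive visited levels $k<k'$. Write $a=u_k(s)$ and $\varrho=\rho_{k+1}(s)$. Label the tunnel $(k,k',a)$, which determines both of its ends. Its region consists of the points within $\rho_{k+1}(a)/4$ of $a$.

The intermediate levels were not visited, so $\rho_{k'}(s)\le G^h\varrho$. By (10), the tunnel has length $O(\varrho)$, and
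$$d(s,a)+\rho_k(a)\le\varrho/100 .$$
Thus $\rho_{k+1}(a)\ge0.99\varrho$, and the region contains all points within $\varrho/5$ of $s$. Since $\varrho\le\lambda/G=O(d(s,t))$, property 1 follows.

If $z$ lies in the region, the level-$k$ ball of $a$ lies within distance $\rho_{k+1}(a)/2<\rho_{k+1}(z)$ of $z$. Fewer than $m_{k+1}$ hosts are at distance less than $\rho_{k+1}(z)$ from $z$. The level-$k$ balls are disjoint and have at least $m_k$ hosts each. Hence, for each $(k,k')$, at most $q_1$ regions contain $z$. A given source uses at most one copy for each $(k,k')$. Descending tunnels are treated in the same way, with $q_2$.

**Regions of the middle tunnels.** These tunnels have length at most $6\lambda$. Put $\varepsilon=G^{-2h-2}$ and
$$U(a,\lambda)=\{z:\ \varepsilon\lambda\le d(z,a)\le\lambda/4\}.$$
Writing $v=v_\lambda(s)$, assign classes, labels and regions as follows.

| Tunnel | Class | Label | Region |
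|---|---|---|---|
| $(u,v)$ | 1 | $(i,u,v,\lambda)$ | $U(u,\lambda)$ |
| $(v,u')$ | 2 | $(j,u',v,\lambda)$ | $U(u',\lambda)$ |
| $(u,u')$ | 3 | $(u,u',\lambda)$ | $U(u,\lambda)$ |

Along an $s$–$t$ path, the 1-Lipschitz function $d(s,\cdot)$ takes every value in $[0,4\varepsilon\lambda]$. Points within $\varepsilon\lambda$ of $u$ account only for values in an interval of length $2\varepsilon\lambda$. By (12), the points with the remaining values lie in $U(u,\lambda)$. The path therefore has length at least $2\varepsilon\lambda$ in that region. The same argument from $t$ applies to $U(u',\lambda)$. This proves property 1.

**Counting the middle tunnels.** Fix a point $z$. For fixed $a$, only $O(1)$ powers $\lambda$ satisfy $z\in U(a,\lambda)$. There are at most $N_1$ and $N_2$ top landmarks in the two hierarchies. Hence $z$ lies in $O(N_1N_2)$ regions of class 3, of which one source uses $O(N_2)$.

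Similarly, one source uses $O(1)$ middle copies of class 1 whose regions contain $z$. This is because $s$ and $i$ determine $u$, while $s$ and $\lambda$ determine $v$.

It remains to bound the totals in classes 1 and 2. Fix $i$ and consider the class-1 labels whose regions contain $z$. Let $n_\lambda$ be the number of distinct landmarks $u$ among those of scale $\lambda$. Let $\lambda_*$ be the largest scale that occurs.

By (12), the ball of each such $u$ lies within $\lambda/2$ of $z$, and any source $s$ using the label has $d(s,z)\le\lambda/2$. Therefore
$$n_\lambda m_i\le N(z,\lambda/2),\qquad N(z,8\lambda_*)\le q_1m_i. \tag{13}$$
In particular, at most $q_1$ distinct landmarks occur over all scales. Each occurs at $O(1)$ scales, so $\sum_\lambda n_\lambda=O(q_1)$.

Now count the hosts $v$ that occur at scale $\lambda$. We use only the weaker bound $d(s,z)\le3\lambda/2$. By (11), the set of hosts within $2\lambda$ of $v$ has at least $N(z,\lambda/2)$ elements and lies within $8\lambda$ of $z$. These sets are disjoint, so there are at most $N(z,8\lambda)/N(z,\lambda/2)$ choices of $v$. Summing over the scales that occur and using (13), the number of labels is at most
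$$\sum_\lambda n_\lambda\frac{N(z,8\lambda)}{N(z,\lambda/2)}\le\sum_\lambda n_\lambda+\frac1{m_i}\sum_\lambda\big(N(z,8\lambda)-N(z,\lambda/2)\big)=O(q_1).$$
The last sum is at most $N(z,8\lambda_*)$ because the intervals $(\lambda/2,8\lambda]$ are disjoint.

For class 2 we have $d(t,z)\le\lambda/2$, which gives the analogue of (13). We also have $d(s,z)\le3\lambda/2$, because $d(s,t)\le\lambda$. The same calculation gives $O(q_2)$. Summing over the at most $H$ values of $i$ or $j$ proves the total bounds.

For general traffic, the per-session bounds in classes 1 and 3 were shown above, and the bound in class 2 is the total bound. A unicast session uses at most $H$ copies altogether. This proves property 2 and the lemma. ∎
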